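# Counting Scan Orders in Mamba: $k$ Serializations Cover Nearly $k^2$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

State Space Models (SSMs) such as Mamba process point clouds by scanning them along a few fixed orders of the ambient grid. The number of orders is chosen empirically, and the classical guarantee from computational geometry asks for $d+1$ of them in dimension $d$. We study how many orders are needed to carry out a sparse convolution on a grid of side $m$. (i) We prove that with one, two and three orders, the optimal total state size has order $m^{d-1}$, $m^{d-2}$ and $m^{d-4}$, or is constant when the exponent is negative. One selective layer attains these rates, and no depth improves them. (ii) We deduce that bounded state takes exactly $1,2,3,3,4,4$ orders in dimensions $1$ to $6$. (iii) We show that in general this number lies between $\sqrt d$ and $(1+o(1))\sqrt{d\ln d}$. The saving over $d+1$ comes from keeping every *pair* of neighbors together in some order, even when no order keeps a whole neighborhood together.

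## 1. Introduction

Selective SSMs (Gu & Dao, 2023) run in linear time, which makes them attractive for images, videos and point clouds. Such data has no natural order, so it is first serialized along a curve through the ambient grid. Every curve tears some neighbors apart, and the usual remedy is to use several. VMamba scans rows and columns (Liu et al., 2024), PointMamba uses two Hilbert curves (Liang et al., 2024), and Point Cloud Mamba uses six axis permutations (Zhang et al., 2025).

To our knowledge, no theory says how many orders such a model needs. We ask two questions: (i) how much spatial locality can one selective layer extract from $k$ orders? (ii) can depth or nonlinearity make up for a missing order? We measure locality by the state size needed for a sparse convolution, the basic local operator on voxelized data (Graham et al., 2018).

For question (i), a natural guess is that each order handles one more dimension. We show that this guess is wrong from $k=3$ onwards. Three orders handle four dimensions, four orders handle six, and $k$ orders handle about $k^2/(2\ln k)$.

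For question (ii), we prove a lower bound that allows any number of layers and arbitrary continuous recurrences. It matches the one-layer construction for $k\le3$, and shows that $k$ orders never handle more than $k^2$ dimensions. For 3D point clouds, any two orders need a total state of $\Omega(m)$, while three explicit orders need at most $108$.

Our contributions are the following:

- We construct $k$ orders with which one selective layer computes any convolution of radius one, using state $O(m^{(d-a_k)_+})$, where $a_k\sim k^2/(2\ln k)$ (Sec. 4).
- We prove that with any $k$ orders, a network of any depth needs state $\Omega(m^{(d-b_k)_+})$, where $b_k\le k^2$ (Sec. 5.1).
- We determine the number of orders needed for bounded state exactly for $d\le6$, and within a factor $(1+o(1))\sqrt{\ln d}$ in general (Sec. 5.2).

## 2. Related Work

**SSMs on Spatial Data.** Scan orders have mostly been compared by ablation (Liang et al., 2024; Hsieh et al., 2026). Serialization is also used with windowed attention (Wu et al., 2024). Theoretical justifications typically bound the spatial spread of a short stretch of a single curve (Gotsman & Lindenbaum, 1996; Zhao et al., 2026). Such bounds do not control the cost of reaching every spatial neighbor. For sequences, Huang et al. (2025) showed that gates which either erase or freeze the state produce Heaviside and Haar windows, and combined selective erasure with a size-2 convolution to manage memory slots. Our Lemma 1 uses this mechanism.

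**Locality from Several Orders.** About $d+1$ shifted Z-order or Hilbert curves preserve proximity up to a factor depending on $d$ (Chan, 1998; Liao et al., 2001). Larger families achieve a factor $1+\epsilon$ (Chan et al., 2020). These results hold at all radii simultaneously. They rest on shifted grids that place each small ball inside one cell, and by the Lebesgue covering theorem this requires $d+1$ partitions even at a single radius. We work at a single radius and use a sublinear number of orders.

**Lower Bounds.** State-size bounds for copying and recall cut one sequence into a prefix and a suffix (Jelassi et al., 2024; Arora et al., 2024). With several orders, the difficulty is to find one cut that works for all of them. The closest results we know concern other objects. Berger et al. (2018) show that the 3D grid with diagonals cannot be split into two vertex sets of bounded treewidth. Chen et al. (2025) use a fixed-point argument to force distortion $n^{1/2^{k-1}}$ for covers of an $n$-point metric by $k$ trees. We recall that a refinement of the latter has an exponent quadratic in $k$, but cannot supply a reference. Our bound uses the waist inequality of Gromov (2003), together with a standard count of agreements in intersecting families.

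## 3. Preliminaries: Spatial SSMs as Scans

Let $G=\{0,\dots,m-1\}^d$ with $m\ge2$. Two voxels are *adjacent*, written $x\sim z$, if $\|x-z\|_\infty=1$. An input consists of a set $X\subseteq G$ of occupied voxels and a feature $v_x\in\mathbb R$ for each $x\in X$. We put $v_z=0$ for $z\notin X$. Constants in asymptotic notation for $m\to\infty$ may depend on $d$ and $k$, and $(u)_+=\max(u,0)$.

**Task Neighbor Sum.** A sparse convolution outputs
$$
y_x=\sum_{z\sim x}w_{z-x}\,v_z,\qquad x\in X. \tag{1}
$$
We omit the central weight, which needs no token mixing. The weights may be vectors. Taking them to be basis vectors hands each voxel its whole neighborhood, from which any local operator can be evaluated pointwise. Neighbor Sum is the case $w\equiv1$. A network with output $\hat y$ *solves* it if $\|\hat y-y\|_2<\|v\|_2$ for every $X$ and every $v\ne0$.

**Selective Scans.** A model fixes $k$ total orders on $G$, independently of the input. A scan visits $X$ as $x_1,x_2,\dots$ along one of these orders or its reverse. A *selective scan* with state size $N$ computes
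$$
h_t=\Lambda(x_{t-1},x_t)\,h_{t-1}+B(x_t)\,v_{x_t}\in\mathbb R^N,\qquad h_0=0, \tag{2}
$$
and outputs $C(x_t)h_t$. The gate $\Lambda$ is diagonal with entries in $[0,1]$. We allow $\Lambda,B,C$ to be arbitrary functions of the indicated coordinates. In a Mamba block, the short convolution supplies $x_{t-1}$. A *selective layer* adds the outputs of several scans.

**Scan Networks.** Our lower bounds hold for a larger class. Each $x\in X$ carries a token $u_x$ of arbitrary dimension, initially $v_x$. A layer runs any number of recurrences
$$
h_t=F_t(h_{t-1},u_{x_t}),\qquad h_0=0, \tag{3}
$$
each along one of the $k$ orders or its reverse. It then replaces each token by a function of that token and of the states at its position. The final tokens are the outputs. All maps are continuous, and may depend arbitrarily on the position, the layer and the whole set $X$.

The *total state* is the sum of the state dimensions of all recurrences in all layers. Short convolutions and attention windows along an order fit (3), with their buffers counted as state. We write $S_k(m,d)$ for the least total state of a scan network that solves Neighbor Sum, over all choices of $k$ orders.

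## 4. Selective Layer Analysis

In this section we build one-layer solutions. We first reduce the state size to a property of the orders, and then construct orders with that property. Full proofs are in App. A.

### 4.1. Delivering Values: Windows via Selective Gates

Fix a scan direction, and let $E$ be a set of adjacent pairs $(z,x)$ with $z$ before $x$. The *window* $I_z\subseteq G$ is the order interval from $z$ to the last $x$ with $(z,x)\in E$. If there is no such $x$, then $I_z=\{z\}$. The *load* of $E$ is the largest number of windows containing one voxel.

**Lemma 1.** *If $E$ has load $N$, a selective scan with state size $N$ outputs $\sum_{z:(z,x)\in E}w_{z-x}v_z$ at every $x\in X$, for every input.*

Each window is given a state slot, which is erased on entering the window and frozen inside it. The gates take the values $0$ and $1$. Mamba's gates $e^{-\Delta}$ reach these values in the limit, so they approximate the construction arbitrarily well for each $m$.

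### 4.2. Choosing the Orders: Covering Pairs

Call $k$ partitions of $\mathbb Z^r$ a *pair cover* if their pieces have uniformly bounded size, and any two adjacent points share a piece in at least one partition.

Record the pieces containing a point as a word of length $k$. The words in a unit cube must agree somewhere *pairwise*, but they need not have a letter common to all. For instance, any two of $000,011,101,110$ agree in one position, although no position is constant. This freedom lets us go below $r+1$ partitions.

**Theorem 1.** *Let $r\ge1$. If $(1+k/r)^k>2r$, then $\mathbb Z^r$ has a pair cover by $k$ partitions.*

*Proof sketch.* We start from $r+1$ shifted grids and let each partition select a grid at each location, by comparing weighted distances to the cell walls. With generic weights there are at most $r$ ties in total, so a partition hesitates between only $1+r/k$ grids on average. Two random ways of resolving the ties then disagree in all $k$ partitions with probability at most $(1+k/r)^{-k}$. Hence any $2r$ resolutions are compatible with a common one. This makes the complex of compatible resolutions $(r-1)$-connected, which allows a consistent choice across an $r$-dimensional space. ∎

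Define
$$
a_k=1+\max\{r\in\mathbb Z_{\ge0}:\ r=0\ \text{ or }\ (1+k/r)^k>2r\}. \tag{4}
$$

**Theorem 2.** *There are $k$ orders on $G$ with which one selective layer computes any given convolution (1) exactly, on every input, with total state $O(m^{(d-a_k)_+})$.*

*Proof sketch.* We apply a pair cover to the first $\min(d,a_k)-1$ coordinates. Each order traverses the resulting tubes one at a time, along the last coordinate. A scan then needs to remember only two cross-sections of a tube. ∎

**Remark 1.** For $d=3$ the orders are explicit. For $i=0,1,2$, sort the voxels lexicographically by
$$
\big(\lfloor (x^1+i)/3\rfloor,\ \lfloor (x^2+i)/3\rfloor,\ x^3,\ x^1,\ x^2\big).
$$
Each of the first two coordinates puts an adjacent pair in different tubes for at most one $i$. Thus some order keeps the pair in one tube. Two cross-sections contain $18$ voxels, so six scans of state size $18$ suffice for every $m$.

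**Remark 2.** A kernel of any fixed radius $\rho$ changes only the constant in Theorem 2: apply the pair cover to $\lfloor x/\rho\rfloor$ and remember $\rho+1$ cross-sections.

## 5. Full Architecture Analysis

A deep network can relay a value along one order and then along another. In this section we construct sparse inputs on which relaying does not help. Full proofs are in App. B.

### 5.1. Depth Cannot Replace a Missing Order

A *split matching* of size $n$ consists of disjoint sets $P=\{p_1,\dots,p_n\}$ and $Q=\{q_1,\dots,q_n\}$ with two properties:

- $p_j\sim q_l$ if and only if $j=l$;
- in each of the $k$ orders, one of the two sets entirely precedes the other.

**Lemma 2.** *If the orders have a split matching of size $n$, then every scan network that solves Neighbor Sum has total state at least $n$.*

*Proof sketch.* On $X=P\cup Q$, each scan passes from $P$ to $Q$ at most once. The states at these crossings must determine $n$ independent features. ∎

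It remains to find a large split matching for arbitrary orders. Define
$$
b_1=1,\qquad b_2=2,\qquad b_3=4,\qquad b_k=k(k-1)\quad(k\ge4). \tag{5}
$$

**Theorem 3.** *Any $k$ orders on $G$ have a split matching of size $\Omega(m^{(d-b_k)_+})$. Consequently, $S_k(m,d)=\Omega(m^{(d-b_k)_+})$.*

*Proof sketch.* Each point of the solid box defines interpolation weights on the corners of its unit cube. We record a total of $b_k$ quantiles of these weights along the $k$ orders. By the waist inequality, $\Omega(m^{d-b_k})$ cubes contain points with the same quantiles. We choose the quantile levels so that, with boundedly many exceptions, each such cube has two corners separated by a quantile in every order. Pigeonholing these pairs gives a split matching. ∎

**Remark 3.** The choice of orders matters as well as their number. Let $d=3$ and let $m\ge4$ be a power of two. Unshifted Z-order and Hilbert curves, with any permutation of the axes, all keep each octant contiguous. The pairs $(m/2-1,2i,2j)$ and $(m/2,2i,2j)$, for $0\le i,j<m/4$, therefore form a split matching for all of them at once. Any number of these curves needs total state at least $m^2/16$. This concerns the scans only, since explicit neighbor search or sparse-convolution layers lie outside (3).

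**Remark 4.** For one-layer networks, the bound also holds when the input is always the full grid $X=G$ (App. B.1). With more layers, the full grid is easier. Two tilings by cubes of side $2$, offset by $(1,\dots,1)$, cover all axis-parallel adjacent pairs, as in shifted-window attention (Liu et al., 2021). By Lemma 1, two orders and $d$ layers then gather every neighborhood with bounded state, one axis per layer. On sparse inputs, the voxels needed for this relay may be absent.

### 5.2. The Number of Scan Orders

Table 1 compares the two exponents. They coincide for $k\le3$.

*Table 1. With $k$ orders, the optimal state lies between $m^{(d-b_k)_+}$ and $m^{(d-a_k)_+}$, up to constants.*

| $k$ | 1 | 2 | 3 | 4 | 5 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $a_k$ (one layer achieves) | 1 | 2 | 4 | 6 | 8 | $(1+o(1))\,k^2/(2\ln k)$ |
| $b_k$ (no depth exceeds) | 1 | 2 | 4 | 12 | 20 | $k(k-1)$ |

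**Corollary 1.** *For every $d$,*
$$
S_1(m,d)=\Theta(m^{d-1}),\qquad S_2(m,d)=\Theta(m^{(d-2)_+}),\qquad S_3(m,d)=\Theta(m^{(d-4)_+}).
$$

Let $s(d)$ be the least $k$ for which $S_k(m,d)$ is bounded as $m\to\infty$.

**Corollary 2.** *For $d=1,\dots,6$, we have $s(d)=1,2,3,3,4,4$, and any smaller positive number of orders needs state $\Omega(m)$. In general,*
$$
\sqrt d\ \le\ s(d)\ \le\ (1+o(1))\sqrt{d\ln d}.
$$

## 6. Conclusion and Future Work

We have shown that convolution with bounded state takes $d^{1/2+o(1)}$ scan orders in dimension $d$. Three orders are necessary and sufficient both for 3D point clouds and for their 4D videos. With at most three orders, a single selective layer is optimal among scan networks of any depth, up to a constant factor.

We have not closed the logarithmic gap between $a_k$ and $b_k$, and the exact state exponent is open for $k\ge4$. The piece sizes in Theorem 1 come from compactness and may be very large. Our lower bound is a worst-case statement about fixed orders, so it leaves room for orders computed from the input or randomized afresh. Finally, our orders are tailored to one kernel radius, and we do not know whether a sublinear number can serve all scales at once.

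## A. Proofs of Section 4

Throughout the appendices, two words of length $k$ are *compatible* if they agree in at least one position. In particular, every word is compatible with itself.

### A.1. Proof of Lemma 1

Process the windows in order of their first voxel, and greedily color them with $N$ colors so that windows of equal color are disjoint. This is possible because every earlier window meeting $I_z$ contains $z$, and there are at most $N-1$ of those. Let $\chi(z)$ be the color of $I_z$. We specify the scan as follows.

- **Gate.** The $s$-th entry of $\Lambda(x_{t-1},x_t)$ is $1$ if both voxels lie in the same window of color $s$, and $0$ otherwise. At $t=1$ all entries are $0$.
- **Input.** $B(x)$ is the basis vector with index $\chi(x)$.
- **Output.** For each $(z,x)\in E$, column $\chi(z)$ of $C(x)$ is $w_{z-x}$. These columns have distinct indices, since the corresponding windows all contain $x$. All other columns are zero.

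Fix $z\in G$. The occupied voxels of $I_z$ are visited consecutively. The gate of slot $\chi(z)$ is $0$ at the first of them and $1$ at the others. No $x\in I_z\setminus\{z\}$ writes to this slot, because $I_x$ meets $I_z$ and so has another color. If $z$ is occupied, it is visited first and writes $v_z$. Otherwise the slot holds $0=v_z$. In both cases the slot equals $v_z$ at every occupied voxel of $I_z$, and the output is as claimed. ∎

### A.2. Connectivity of Clique Complexes

A space is *$j$-connected* if it is nonempty and, for $0\le i\le j$, every continuous map from the $i$-sphere into it extends over the ball. Thus $(-1)$-connected means nonempty, and we impose no condition for $j<-1$.

We use the following nerve theorem (Björner et al., 1994). Suppose a finite simplicial complex is a union of subcomplexes, and for each $l\ge1$, every nonempty intersection of $l$ of them is $(j-l+1)$-connected. Then the complex is $j$-connected if and only if the nerve of the cover is.

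The next lemma is known (Chudnovsky, 2000; Meshulam, 2001, in homology). We include a proof, following Kahle (2009).

**Lemma 3.** *Let $r\ge0$, and let $H$ be a finite nonempty graph in which each vertex counts as its own neighbor. If every set of at most $2r$ vertices has a common neighbor, then the clique complex of $H$ is $(r-1)$-connected.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Cover the complex by the clique complexes of the vertex neighborhoods. Each is a cone, and hence contractible.

For $2\le l\le r$, an intersection of $l$ of them is the clique complex on the common neighbors of $l$ vertices. Put $r'=r-l+1<r$. Since $2r'+l\le2r$, any $2r'$ vertices of the intersection have a common neighbor inside it. By induction the intersection is $(r-l)$-connected. For $l>r$, nonempty intersections are $(r-l)$-connected by definition.

The nerve contains every set of at most $2r$ vertices, so it is $(2r-2)$-connected. Since $2r-2\ge r-1$, the nerve theorem with $j=r-1$ concludes the proof. ∎

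### A.3. Proof of Theorem 1

Let $\Sigma=\{t\in\mathbb R_{\ge0}^{r+1}:\sum_{c=0}^r t_c=1\}$. In Steps 1–3 we construct a map $f:\Sigma\to\{0,\dots,r\}^k$ and a number $\delta>0$ such that:

- **(F1)** $t_{f_i(t)}\ge\delta$ for all $t$ and $i$;
- **(F2)** if $\|t-t'\|_\infty\le\delta$, then $f(t)$ and $f(t')$ are compatible.

Step 4 transfers this map to the lattice.

**Step 1: Short Lists.** Choose distinct primes $\pi_{i,c}$ for $1\le i\le k$ and $0\le c\le r$. Let $L_i(t)$ be the set of indices $c$ that maximize $\pi_{i,c}t_c$. The maximum is at least $1/(r+1)$, so
$$
c\in L_i(t)\ \Longrightarrow\ t_c\ge\delta_0:=\frac{1}{(r+1)\max_{j,c'}\pi_{j,c'}}. \tag{6}
$$

Consider the bipartite graph that joins $i$ to $c$ when $c\in L_i(t)$. Suppose it has a cycle $c_0,i_1,c_1,\dots,i_l,c_l=c_0$. Then
$$
\pi_{i_j,c_{j-1}}\,t_{c_{j-1}}=\pi_{i_j,c_j}\,t_{c_j},\qquad j=1,\dots,l.
$$
Multiply these equations and cancel the coordinates of $t$, which are positive by (6). This equates the products of two disjoint nonempty sets of primes, which is impossible. The graph is therefore a forest on $k+r+1$ vertices, and
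$$
\sum_{i=1}^k|L_i(t)|\le k+r. \tag{7}
$$

Each $t$ has an open neighborhood on which $L_i(t')\subseteq L_i(t)$ for all $i$. By compactness, we can triangulate $\Sigma$ so that every closed simplex $\sigma$ lies in one such neighborhood and has $\ell_\infty$-diameter at most $\delta_0/2$. The lists
$$
L_i(\sigma)=\bigcup_{t\in\sigma}L_i(t)
$$
then also satisfy (7), and they increase with $\sigma$.

**Step 2: Connectivity.** Let $\mathcal K(\sigma)$ be the complex whose vertices are the words in $\prod_iL_i(\sigma)$ and whose faces are the pairwise compatible sets. Write $n_i=|L_i(\sigma)|$. A uniformly random vertex is incompatible with a given vertex with probability
$$
\prod_{i=1}^k\Big(1-\frac1{n_i}\Big)\le\Big(1-\frac1k\sum_{i=1}^k\frac1{n_i}\Big)^k\le\Big(1-\frac{k}{k+r}\Big)^k=\Big(1+\frac kr\Big)^{-k}<\frac1{2r}.
$$
The first inequality is AM–GM. The second uses $\sum_i1/n_i\ge k^2/\sum_in_i$ and (7). By a union bound, any set of at most $2r$ vertices is compatible with a common vertex. Lemma 3 shows that $\mathcal K(\sigma)$ is $(r-1)$-connected.

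**Step 3: A Continuous Choice.** View a point of $\mathcal K(\sigma)$ as a probability vector on the $W=(r+1)^k$ words. We build a continuous map $g$ on $\Sigma$ with $g(\sigma)\subseteq\mathcal K(\sigma)$ for every $\sigma$, by induction on dimension.

Send each vertex of the triangulation to any point of its complex. Suppose $g$ is defined on the boundary of a $j$-simplex $\sigma$, where $1\le j\le r$. The image of this boundary lies in $\mathcal K(\sigma)$, since the lists increase. By Step 2, $g$ extends over $\sigma$ within $\mathcal K(\sigma)$.

Let $f(t)$ be a word of largest weight in $g(t)$. Its weight is at least $1/W$. By uniform continuity, choose $0<\delta\le\delta_0/2$ such that $\|t-t'\|_\infty\le\delta$ implies $\|g(t)-g(t')\|_\infty<1/W$. For such $t$ and $t'$, both $f(t)$ and $f(t')$ lie in the support of $g(t')$, which is pairwise compatible. This proves (F2).

If $t\in\sigma$, then $f_i(t)\in L_i(t'')$ for some $t''\in\sigma$. By (6) and the diameter bound, $t_{f_i(t)}\ge\delta_0/2$. This proves (F1).

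**Step 4: Transfer to the Lattice.** For $c=0,\dots,r$, let grid $c$ be the unit-cube grid of $\mathbb R^r$ shifted by $\frac{c}{r+1}(1,\dots,1)$, as in Chan (1998). The distance from $\xi\in\mathbb R^r$ to its walls is
$$
\beta_c(\xi)=\min_{1\le j\le r}\operatorname{dist}\Big(\xi_j-\frac c{r+1},\ \mathbb Z\Big).
$$
For each $j$, at most one $c$ makes the $j$-th distance smaller than $1/(2r+2)$. There are $r$ coordinates and $r+1$ grids, so some $\beta_c(\xi)$ is at least $1/(2r+2)$. Hence
$$
\tau(\xi)=\frac{(\beta_0(\xi),\dots,\beta_r(\xi))}{\sum_c\beta_c(\xi)}\in\Sigma
$$
is well defined. It is continuous and periodic, and so uniformly continuous. Choose an integer $R>(2r+2)/\delta$ such that $\|\xi-\xi'\|_\infty\le1/R$ implies $\|\tau(\xi)-\tau(\xi')\|_\infty\le\delta$.

For $x\in\mathbb Z^r$ and $1\le i\le k$, put $c=f_i(\tau(x/R))$. By (F1),
$$
\beta_c(x/R)\ge\frac{\delta}{2r+2}>\frac1R. \tag{8}
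$$
Label $x$ by $c$ together with the open cell of grid $c$ that contains $x/R$. Partition $i$ groups the points with equal labels. Each piece has at most $R^r$ points.

If $x\sim x'$, then by (F2) some partition selects the same grid for both. By (8), $x/R$ and $x'/R$ lie in the same cell of that grid. Thus $x$ and $x'$ share a piece. ∎

### A.4. Proof of Theorem 2

Let $r=\min(d,a_k)-1$. The condition $(1+k/r)^k>2r$ is preserved when $r\ge1$ decreases. So $\mathbb Z^r$ has a pair cover by $k$ partitions, by Theorem 1 if $r\ge1$ and trivially if $r=0$. Let $K$ bound the size of its pieces.

The *$i$-th tube* of a voxel is the piece of partition $i$ that contains its first $r$ coordinates. The *level* of a voxel is its last coordinate. Order $i$ sorts by $i$-th tube, then by level, and then arbitrarily. One level of one tube contains at most $Km^{d-r-1}$ voxels.

If $z\sim x$, their first $r$ coordinates are equal or adjacent, so they share a tube in some order. Assign the ordered pair $(z,x)$ to the first such order, in the direction in which $z$ precedes $x$. This divides all ordered adjacent pairs among $2k$ scans.

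In each scan, the window $I_z$ stays in the tube of $z$, within the level of $z$ and the next level in the scan direction. A given voxel therefore lies only in windows that start in two levels of its own tube. The load is at most $2Km^{d-r-1}$.

Apply Lemma 1 to each scan and add the outputs. This computes (1) with total state at most $4kK\,m^{d-r-1}$, and $d-r-1=(d-a_k)_+$. ∎

## B. Proofs of Section 5

### B.1. Proof of Lemma 2

We use the Borsuk–Ulam argument for continuous encoders (DeVore et al., 1989). Take $X=P\cup Q$. For a unit vector $\lambda\in\mathbb R^n$, put $v_{p_j}=\lambda_j$ and $v_{q_j}=0$. The correct output at $q_j$ is $\lambda_j$.

Let $S$ be the total state. For every recurrence that visits $P$ before $Q$, record its state after the last voxel of $P$. Together these states form a continuous function $\mathcal M(\lambda)$ with at most $S$ coordinates.

We claim that, after every layer, the tokens on $Q$ are determined by $\mathcal M(\lambda)$. Initially they are constant. A recurrence that visits $Q$ first reads only tokens of $Q$ while it is there. A recurrence that visits $P$ first enters $Q$ with a recorded state, and then reads only tokens of $Q$. The token update is pointwise, so the claim follows by induction on the layers.

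If $S<n$, the Borsuk–Ulam theorem gives a unit vector with $\mathcal M(\lambda)=\mathcal M(-\lambda)$. The two inputs produce the same output on $Q$, while their targets on $Q$ are at distance $2$. One of them has error at least $1=\|v\|_2$, so the network does not solve the task. ∎

For a one-layer network, the same proof applies to any $X\supseteq P\cup Q$, with zero features outside $P$. All tokens read before the first voxel of $P$ or after its last voxel are then constant. This gives the first claim of Remark 4.

### B.2. Marginals That Force an Incompatible Pair

**Lemma 4.** *For every $k$, there are strictly positive probability vectors $\alpha_i\in\mathbb R^{n_i}$, $1\le i\le k$, with $\sum_i(n_i-1)=b_k$, and a number $\eta\in(0,1)$, with the following property. If a distribution on the words $\prod_i\{1,\dots,n_i\}$ has its $i$-th marginal within $\eta$ of $\alpha_i$ in $\ell_\infty$ for all $i$, then its support contains two incompatible words.*

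*Proof.* We take each $\alpha_i$ uniform. The tuples of marginals of distributions with pairwise compatible support form a finite union of polytopes, which is closed. It is therefore enough to show that no such distribution has exactly uniform marginals. Suppose that one does.

*Case $k=1$.* Take $n_1=2$. The support contains both letters, and they are incompatible.

*Case $k=2$ or $k\ge4$.* Take $n_i=k$ for all $i$. Two independent samples agree in exactly $k\cdot\frac1k=1$ position in expectation. However, they always agree in at least one position, and with positive probability they are equal and agree in $k\ge2$ positions. This is a contradiction.

*Case $k=3$.* Take $(n_1,n_2,n_3)=(3,2,2)$, and classify words by their last two letters. Uniform marginals force the classes $11$ and $22$ to have equal mass, and likewise the classes $12$ and $21$. A supported word of class $11$ and one of class $22$ must share their first letter. So if these two classes have positive mass, all their supported words have one common first letter. The same holds for $12$ and $21$. The first letter thus takes at most two values, whereas its marginal has three. ∎

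### B.3. A Discrete Waist Inequality

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathbb B^d$ be the Euclidean unit ball. We use the Gaussian waist theorem (Gromov, 2003; see Klartag, 2017, for a proof). If $1\le b\le d$ and $F:\mathbb R^d\to\mathbb R^b$ is continuous, then there is $\theta\in\mathbb R^b$ such that
$$
\gamma_d\big(F^{-1}(\theta)+\epsilon\mathbb B^d\big)\ge\gamma_b(\epsilon\mathbb B^b)\qquad\text{for all }\epsilon>0. \tag{9}
$$

**Lemma 5.** *Let $1\le b\le d$, let $M\ge1$ be an integer, and let $\Phi:[0,M]^d\to\mathbb R^b$ be continuous. Then some fiber of $\Phi$ meets at least $c_dM^{d-b}$ of the closed unit lattice cubes in $[0,M]^d$, where $c_d>0$ depends only on $d$.*

*Proof.* Let $\Psi:\mathbb R^d\to(0,M)^d$ apply $M$ times the standard normal distribution function to each coordinate. This map is $M$-Lipschitz and sends $\gamma_d$ to the uniform probability measure on the box.

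Apply (9) to $\Phi\circ\Psi$ with $\epsilon=1/M$. The points of the box within distance $1$ of $\Phi^{-1}(\theta)$ then have volume at least
$$
M^d\,\gamma_b(\mathbb B^b/M)\ge c'_dM^{d-b}
$$
for some $c'_d>0$. If the fiber meets $J$ cubes, this volume is at most $3^dJ$. ∎

### B.4. Proof of Theorem 3

A single adjacent pair is always a split matching. We may therefore assume that $d>b:=b_k$ and that $m$ exceeds a constant depending only on $d$ and $k$. Put $M=m-1$ and $T=m^d$, and take $n_i,\alpha_i,\eta$ from Lemma 4.

**Step 1: The Quantile Map.** For $\xi\in[0,M]^d$, define
$$
\mu_\xi(x)=\prod_{j=1}^d\big(1-|\xi_j-x^j|\big)_+,\qquad x\in G.
$$
This is a probability distribution that depends continuously on $\xi$. It is supported on the corners of any closed unit lattice cube containing $\xi$.

Let $J_i(x)=(l-1,l)$, where $l\in\{1,\dots,T\}$ is the rank of $x$ in order $i$. Let $\nu_{i,\xi}$ be the probability measure on $[0,T]$ whose density on $J_i(x)$ is
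$$
(1-\eta)\,\mu_\xi(x)+\eta/T.
$$
There are unique thresholds, $n_i-1$ in number, that cut $[0,T]$ into consecutive intervals of $\nu_{i,\xi}$-mass $\alpha_{i,1},\dots,\alpha_{i,n_i}$. They depend continuously on $\xi$, because the density does and is bounded below by $\eta/T$. Collecting the thresholds of all orders gives a continuous map $\Phi:[0,M]^d\to\mathbb R^b$.

**Step 2: Common Thresholds.** By Lemma 5, some fiber $\Phi^{-1}(\theta)$ meets at least $c_dM^{d-b}$ unit cubes. Fix these thresholds $\theta$.

Call a voxel $x$ *exceptional* if, for some $i$, a threshold of order $i$ lies in $J_i(x)$. There are at most $b$ exceptional voxels. Every other voxel has a word $\omega(x)$, whose $i$-th letter is the index of the interval of order $i$ that contains $J_i(x)$. Discard the at most $2^db$ cubes that have an exceptional corner.

**Step 3: One Separated Pair per Cube.** Take a remaining cube and a point $\xi$ of the fiber inside it. By the definition of the thresholds, for all $i$ and $j$,
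$$
\alpha_{i,j}=(1-\eta)\Pr_{x\sim\mu_\xi}[\omega_i(x)=j]+\eta\,\ell_{i,j},
$$
where $\ell_{i,j}\in[0,1]$ is the length of the corresponding interval divided by $T$. The marginals of $\omega(x)$ under $\mu_\xi$ are thus within $\eta$ of the $\alpha_i$. By Lemma 4, the cube has two corners $p,q$ with incompatible words. They are distinct corners of one unit cube, so $p\sim q$.

**Step 4: Pigeonholing.** Classify the remaining cubes by the ordered pair $(\omega(p),\omega(q))$ and by their lowest corner modulo $3$. Some class contains at least
$$
n\ \ge\ \frac{c_dM^{d-b}-2^db}{3^d\prod_i n_i^2}=\Omega(m^{d-b})
$$
cubes. Let $P$ and $Q$ consist of their chosen corners $p$ and $q$.

Corners of different cubes in this class are at $\ell_\infty$-distance at least $2$. Hence $p_j\sim q_l$ exactly when $j=l$. In each order, all of $P$ lies in one threshold interval and all of $Q$ lies in a different one. Thus $(P,Q)$ is a split matching, and Lemma 2 gives the bound on $S_k(m,d)$. ∎

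### B.5. Proofs of Corollaries 1 and 2

Direct evaluation of (4) gives $a_1,\dots,a_5=1,2,4,6,8$. In particular, $a_3\ge4$ because $2^3>6$, and $a_4\ge6$ because $(9/5)^4>10$. Since $a_k=b_k$ for $k\le3$, Corollary 1 follows from Theorems 2 and 3.

The same theorems show that $S_k(m,d)$ is bounded when $d\le a_k$, and is $\Omega(m)$ when $d>b_k$. This gives the stated values of $s(d)$ for $d\le6$. Since $b_k\le k^2$, it also gives $s(d)\ge\sqrt d$.

For the upper bound, write the condition in (4) as
$$
k\ln(1+k/r)>\ln(2r).
$$
Fix $\epsilon>0$, and take $r=d-1$ and $k=\lceil(1+\epsilon)\sqrt{d\ln d}\,\rceil$. The left side is $((1+\epsilon)^2+o(1))\ln d$ and the right side is $(1+o(1))\ln d$. Hence $a_k\ge d$ for large $d$, which proves Corollary 2.

Finally, for $r=\lfloor ck^2/\ln k\rfloor$ with $c>0$ fixed, the two sides are $(1/c+o(1))\ln k$ and $(2+o(1))\ln k$. The condition eventually holds if $c<1/2$ and fails if $c>1/2$. Thus $a_k\sim k^2/(2\ln k)$, as stated in Table 1. ∎
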